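\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\renewcommand\labelenumi{(\roman{enumi})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tt}{\mathbb{T}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Minimal Batch Size of Memoryless\\ Anytime Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many episodes per iteration an anytime safe reinforcement
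learning algorithm needs. We study updates of the same form as the RL-SGF
algorithm of Mestres, Marzabal, and Cort\'es: the policy parameter moves by a
stepsize times a fixed function of the value and gradient estimates from $N$
fresh episodes, and nothing else is stored. The known guarantees for RL-SGF need
$N$ to grow with the accuracy, the confidence, and the dimension. We assume
bounded unbiased estimates, smooth value functions, a strictly safe initial
policy, and small square-summable stepsizes, and we require that, with high
probability, every iterate is safe. With $m$ constraints, we show that exactly
$m+2$ episodes per iteration are necessary and sufficient to converge to a Fritz
John point on every problem with bounded safe components and isolated stationary
points. If a residual $\epsilon>0$ is tolerated and the initial slacks exceed
$\epsilon^2$, the minimal number is exactly $m+1$ for $\epsilon\le c_0/m$, where
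$c_0$ is an absolute constant. For larger $\epsilon$ it is of order $1/\epsilon$,
up to a factor $\log(2m/\epsilon)$. With a single constraint, the two exact
thresholds are three episodes and two.
\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent improves its policy by running it and
observing the outcome. When the runs take place on a physical system, every
intermediate policy has to respect the safety constraints. Algorithms with this
property are called \emph{anytime}. The constraints are expectations that can
only be estimated, and the usual way to protect an update against estimation
error is to average many episodes before making it. This becomes more demanding
as the policy approaches the boundary of the safe set, which is where constrained
optima tend to lie. It is therefore natural to ask how small the batch of
episodes behind each update can be.

\smallskip\textsc{Literature Review:}
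Our starting point is the RL-SGF algorithm of \citet{MMC25a}, which builds on the
safe gradient flow \citep{AC24} and the moving balls method \citep{AST10}. It is
on-policy, keeps no dual variable, and computes each step from the current batch
alone. The batch size in its guarantees grows with the dimension and the
confidence, and diverges as the iterates approach a KKT point on the boundary.
However, its authors observe few violations with only ten episodes per iteration,
and suggest that their bounds may be conservative. The method is extended to
several constraints and off-policy data in \citep{MMC25b}. The most recent
analysis we know of \citep[Propositions 2 and 3]{MGS26} allows a fixed batch size
$N$ and varying stepsizes. Over a finite number of iterations, it bounds the
constraint violation by a term that vanishes as $N\to\infty$ for unbiased
estimates. Its bound on the squared stationarity residual is of order $N^{-1/2}$,
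so it certifies a residual $\epsilon$ with $N$ of order $\epsilon^{-4}$.

Other methods with feasible iterates also use batches that grow with the
accuracy. The log barrier method of \citet{UAKK24} finds an $\epsilon$-KKT point
with $\tilde O(\epsilon^{-7})$ samples in total, and the primal-dual method of
\citet{UL25} needs $\tilde O(\epsilon^{-6})$ for one constraint. When
infeasible iterates are allowed, one can use three samples per iteration and a
running estimate of the constraints \citep{CGR26}. Closest to our constructions is
\citep{PR20}, which multiplies independent estimates to follow the gradient of a
navigation function \citep{KR90}. Safety there rests on the assumption that,
near an obstacle, every realization of the step points away from it. Policy
gradient estimates do not have this property. We know of no earlier lower bound
on the batch size of anytime safe RL.

We borrow two classical ideas. The first is that the quantities with an unbiased
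estimate from $N$ independent samples are polynomials of degree at most $N$ in
the sampling distribution \citep{Hal46}. Its best known use in RL is double
sampling \citep{Bai95}. The second comes from the study of polynomial threshold
functions. Our zero counting argument adapts the proof of the ``one-in-a-box''
theorem of \citet{MP69}, and our use of Chebyshev polynomials parallels the upper
bound of \citet{KS04}.

\smallskip\textsc{Statement of Contributions:}
We consider memoryless updates of the form used by RL-SGF, with bounded unbiased
estimates, smooth value functions, and small square-summable stepsizes. We
determine their minimal batch size in terms of the number $m$ of constraints and
the tolerated residual $\epsilon$, for initial slacks larger than $\epsilon^2$.
First, we give an explicit update with $m+2$ episodes per iteration that, with
any prescribed confidence, stays safe forever. If the components of the safe set
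are bounded and the stationary points are isolated, it also converges to a Fritz
John point. For $\epsilon>0$ we give updates with $m+1$ episodes and with
$O(\epsilon^{-1}\log(2m/\epsilon))$ episodes. None of these numbers depends on
the dimension, the confidence, or the length of the run. Next, we construct
navigation problems, with one or two policy parameters, which show that $m+2$ is
optimal for $\epsilon=0$, that $m+1$ is optimal for $0<\epsilon\le c_0/m$, and
that more than $c_0/\epsilon$ episodes are needed for larger $\epsilon$. Finally,
we examine the cost of small batches. For one constraint, under a nondegeneracy
condition like the one used for RL-SGF, a three-episode update safely visits an
$\epsilon$-KKT point within $O(\epsilon^{-5})$ episodes. For many constraints,
every anytime update with batch size well below $\epsilon^{-2}$ has an
exponentially small drift on one of our examples.

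\section{Notation}

We write $[n]=\{1,\dots,n\}$ and $\Tt=\real/2\pi\mathbb{Z}$. The norm
$\norm{\cdot}$ is Euclidean, $\norm{F}_\infty$ is the supremum of $\norm{F}$, and
$\norm{a\wedge b}^2=\norm{a}^2\norm{b}^2-(a^\top b)^2$. A Constrained Markov
Decision Process (CMDP) with $m$ constraints consists of a state space, an action
space, a transition kernel, an initial distribution, a reward $R_0$, and costs
$R_1,\dots,R_m$. A policy $\pi_\theta$, with $\theta\in\real^d$, assigns to each
state $s$ a distribution $\pi_\theta(\cdot|s)$ over actions.

\section{Problem Statement}\label{sec:problem}

Fix a horizon $T$ and a discount factor $\gamma$. For an episode generated by
$\pi_\theta$, let $X_j=\sum_{t=0}^T\gamma^tR_j(s_t,a_t,s_{t+1})$ for $j\in[m]$,
and define $X_0$ in the same way from $-R_0$. With $V_j(\theta)=\E[X_j]$, the
constrained RL problem is
\begin{equation}\label{eq:problem}
  \min_{\theta\in\real^d} V_0(\theta)\quad\text{s.t.}\quad V_j(\theta)\le0,\quad j\in[m].
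\end{equation}
We write $g_j=\nabla V_j$, and call $x_j=-V_j$ the \emph{slack} of constraint
$j$. A point is \emph{safe} if all its slacks are nonnegative, and \emph{strictly
safe} if they are positive. Let $Y_j$ be the usual policy gradient estimate of
$g_j$ from the same episode, with zero baseline. In our examples only the first
transition carries rewards and costs, and then
$Y_j=X_j\nabla_\theta\log\pi_\theta(a_0|s_0)$. We collect the estimates from one
episode in $Z=(X_j,Y_j)_{j=0}^m$. The following is assumed throughout.

\begin{assumption}[Bounded unbiased estimates and smoothness]\label{as:main}
For all $\theta\in\real^d$ and $0\le j\le m$, we have $|X_j|\le1$,
$\norm{Y_j}\le1$, and $\E[Y_j]=g_j(\theta)$. Each $g_j$ is $1$-Lipschitz.
\end{assumption}

The hypotheses of \citet{MMC25a}, namely bounded rewards and a positive policy
with bounded Lipschitz score, imply Assumption~\ref{as:main} once all $R_j$ are
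divided by a constant.

We measure stationarity as they do. The \emph{residual} of a safe point is
$\rho(\theta)=\norm{\xi(\theta)}$, where
\begin{equation}\label{eq:residual}
  \xi(\theta)=\arg\min_{\xi\in\real^d}\Big\{g_0^\top\xi+\tfrac12\norm{\xi}^2\;:\;
  V_j+g_j^\top\xi+\tfrac12\norm{\xi}^2\le0,\ j\in[m]\Big\}.
\end{equation}
For $m=1$, the exact RL-SGF update with parameter $\alpha=1$ and stepsize $h$ is
$p(\theta)=\theta+h\xi(\theta)$. A safe point is a \emph{Fritz John point} if a
convex combination of $g_0$ and the gradients of the active constraints vanishes.
These are the zeros of $\rho$ (Lemma~\ref{lem:residual}), and they are KKT points
under the Mangasarian--Fromovitz constraint qualification.

\begin{definition}[Rule]
A \emph{rule with batch size $N$} is a bounded measurable $\real^d$-valued
function $F$ of $N$ copies of $Z$. Given stepsizes $h_i>0$, it generates
\begin{equation}\label{eq:update}
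  \theta_{i+1}=\theta_i+h_iF(Z_i^{(1)},\dots,Z_i^{(N)}),
\end{equation}
where the $Z_i^{(n)}$ come from $N$ fresh independent episodes of
$\pi_{\theta_i}$. Its \emph{mean field} $f(\theta)$ is the expectation of $F$
when the episodes are generated by $\pi_\theta$.
\end{definition}

RL-SGF with a constant batch size is the rule that solves \eqref{eq:residual}
with sample averages in place of $V_j$ and $g_j$, under any bounded convention
for when that program is infeasible.

\begin{definition}[Anytime rule]\label{def:anytime}
Let $\epsilon\in[0,1)$. A rule is \emph{$\epsilon$-anytime} on a problem if the
following holds for every $\theta_1$ with $\min_jx_j(\theta_1)>\epsilon^2$ and
every $\delta\in(0,1)$. There are deterministic stepsizes with
$\sum_ih_i=\infty$ and $\sum_ih_i^2\le\delta$ such that, with probability at
least $1-\delta$, all iterates are safe and $\limsup_i\rho(\theta_i)\le\epsilon$.
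\end{definition}

Thus higher confidence must come from smaller steps, since the batch is fixed.

Let $\Kc$ be the set of safe points at which $g_0$ and the gradients of the
active constraints are linearly dependent. We call these points
\emph{stationary}, and they include all Fritz John points. A problem is
\emph{regular} if every connected component of its safe set is bounded and every
point of $\Kc$ is isolated in $\Kc$. Let $N^*(m,\epsilon)$ be the least positive
integer $N$ such that, for each $d$, some rule with batch size $N$ is
$\epsilon$-anytime on all regular problems with $m$ constraints and $d$
parameters. Our goal is to prove the following.

\begin{theorem}[Minimal batch size]\label{thm:main}
There are absolute constants $c_0,C_0>0$ such that, for every $m\ge1$,
\begin{enumerate}
\item $N^*(m,0)=m+2$;
\item $N^*(m,\epsilon)=m+1$ if $0<\epsilon\le c_0/m$;
\item $c_0\,\epsilon^{-1}<N^*(m,\epsilon)\le C_0\,\epsilon^{-1}\log(2m/\epsilon)$
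  if $c_0/m<\epsilon<1$.
\end{enumerate}
\end{theorem}

The upper bounds are Propositions~\ref{prop:approx} and~\ref{prop:exact}. The
lower bounds are Propositions~\ref{prop:lower1} and~\ref{prop:lower2}.

\section{Polynomial Rules: Safe RL via Products of Independent Estimates}

The solution of \eqref{eq:residual} is a nonlinear function of its data, so
solving it with sample averages introduces a bias that smaller steps do not
remove. Here we look instead for vector fields that can be estimated without
bias.

\begin{lemma}[Polynomial mean fields, cf.\ \citealp{Hal46}]\label{lem:poly}
Every vector field given by a polynomial of degree at most $N$ in
$(V_j,g_j)_{j=0}^m$ is the mean field of a rule with batch size $N$.
\end{lemma}
\begin{proof}
In each monomial, replace the $n$th factor by its estimate from the $n$th
episode. The result is bounded, and by independence it has the required mean.
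\end{proof}

Let $Q=\prod_{j=1}^mx_j$ and $q=\nabla Q$, which both have degree $m$. We use
the three fields
\begin{subequations}
\begin{align}
  f&=-Qg_0+\mu q, &&\text{of degree } m+1,\label{eq:barrier}\\
  f&=-\nabla\Big(\tfrac14V_0+\textstyle\sum_{j=1}^m\phi(x_j)\Big),
    &&\text{of degree } \deg\phi,\label{eq:cheb}\\
  f&=-Qg_0+\norm{g_0}^2q-(g_0^\top q)g_0, &&\text{of degree } m+2.\label{eq:center}
\end{align}
\end{subequations}
Here $\mu>0$, and $\phi$ is a polynomial chosen below. The first field is the
log barrier direction with its denominators cleared, similar to the one in
\citep{PR20}. Its term $\mu q$ repels the iterates from the boundary, but also
displaces the equilibria. In the third field, the repulsion acts only within the
level sets of $V_0$, in the spirit of the method of centers \citep{Hua67}, and it
vanishes at Fritz John points. For $m=1$, it gives the rule
\begin{equation}\label{eq:three}
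  F=\big(X_1^{(3)}+Y_0^{(2)\top}Y_1^{(3)}\big)Y_0^{(1)}
    -\big(Y_0^{(1)\top}Y_0^{(2)}\big)Y_1^{(3)}.
\end{equation}

The next two lemmas are used in both the upper and the lower bounds.

\begin{lemma}[Bounds on the residual]\label{lem:residual}
Let $\theta$ be safe.
\begin{enumerate}
\item If $w_0,\dots,w_m\ge0$ sum to one, then
  $\rho(\theta)\le2\norm{\sum_{j=0}^mw_jg_j}+(2\sum_{j=1}^mw_jx_j)^{1/2}$.
\item Let $\beta\in(0,1]$ and $\norm{\zeta}\le1$. If
  $g_0^\top\zeta\le-\beta\norm{\zeta}$ and
  $V_j+g_j^\top\zeta\le-\beta\norm{\zeta}^2$ for all $j\in[m]$, then
  $\rho(\theta)\ge\beta^2\norm{\zeta}/2$.
\item Let $\theta_i\to\theta$ be safe points. Then $\rho(\theta_i)\to0$ if
  $\theta$ is a Fritz John point, and $\liminf_i\rho(\theta_i)>0$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Since $0$ is feasible for \eqref{eq:residual}, we have
$g_0^\top\xi+\rho^2/2\le0$. Also $g_j^\top\xi+\rho^2/2\le x_j$ for $j\in[m]$.
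Averaging gives $\rho^2/2\le\rho\norm{\sum_jw_jg_j}+\sum_{j\ge1}w_jx_j$, which
implies the bound.

(ii): Since $V_j\le\beta V_j$, the vector $\beta\zeta$ is feasible for
\eqref{eq:residual}. Its objective value is at most $-\beta^2\norm{\zeta}/2$,
whereas the optimal value is at least $-\norm{g_0}\rho\ge-\rho$.

(iii): The first claim follows from (i). If $\theta$ is not a Fritz John point,
Gordan's theorem gives a direction $\zeta$ that has negative inner product with
$g_0$ and with all active gradients. After scaling $\zeta$ down, the hypotheses
of (ii) hold near $\theta$ with a fixed $\beta>0$.
\end{proof}

\begin{lemma}[Accumulated noise]\label{lem:noise}
Consider the iterates \eqref{eq:update} of any rule.
\begin{enumerate}
\item Let $U:\real^d\to\real$ have a bounded Lipschitz gradient, and set
  \[
    e_i(U)=U(\theta_{i+1})-U(\theta_i)-h_i\nabla U(\theta_i)^\top f(\theta_i).
  \]
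  Let $\omega_i$ be determined by $\theta_1,\dots,\theta_i$, with
  $|\omega_i|\le\bar\omega_i$ for constants $\bar\omega_i\ge1$. If
  $s=\sum_ih_i^2\bar\omega_i^2<\infty$, then $\sum_i\omega_ie_i(U)$ converges
  almost surely and $\E\sup_k|\sum_{i\le k}\omega_ie_i(U)|\le C(\sqrt s+s)$.
  Here $C$ depends only on $\norm{F}_\infty$ and the two bounds on $\nabla U$.
\item Let $\sum_ih_i=\infty$ and let $W\ge0$ be Lipschitz. Along any realization
  with $\sum_ih_iW(\theta_i)<\infty$, we have $W(\theta_i)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): We have $e_i(U)=h_i\nabla U(\theta_i)^\top(F-f(\theta_i))+O(h_i^2)$. After
multiplication by $\omega_i$, the first terms are martingale differences with
total variance $O(s)$, and the second have absolute sum $O(s)$. Apply Doob's
inequality and the martingale convergence theorem.

(ii): There is $L>0$ with $|W(\theta_{i+1})-W(\theta_i)|\le Lh_i$. Suppose
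$W(\theta_k)\ge2a>0$, and let $l$ be the first index with $\sum_{i=k}^lh_i>a/L$.
Then $W(\theta_i)\ge a$ for $k\le i\le l$, so
$\sum_{i\ge k}h_iW(\theta_i)\ge a^2/L$. This fails for all large $k$.
\end{proof}

By Assumption~\ref{as:main}, part (i) applies to every smooth function of
$V_0,\dots,V_m$. It also applies to the coordinates of $\theta$.

\section{Safety and Convergence of Polynomial Rules}

In this section we prove the upper bounds of Theorem~\ref{thm:main}. For all of
them we use the stepsizes
\begin{equation}\label{eq:steps}
  h_i=\frac1{4m(i+i_0)},
\end{equation}
where $i_0$ is large in terms of the rule, $\delta$, and a lower bound on the
initial slacks. We start with a positive tolerance, for which regularity is not
needed.

\begin{proposition}[Rules for a positive tolerance]\label{prop:approx}
Let $\epsilon\in(0,1)$. There are rules that are $\epsilon$-anytime on every
problem satisfying Assumption~\ref{as:main}, with batch size
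\textup{(i)} $m+1$, and \textup{(ii)} at most $C_0\epsilon^{-1}\log(2m/\epsilon)$.
\end{proposition}
\begin{proof}
(i): Take \eqref{eq:barrier} with $\mu=\epsilon^2/(2m)$, and let
$U=Qe^{-V_0/\mu}$. Then $\nabla U^\top f=\mu^{-1}e^{-V_0/\mu}\norm{f}^2$. By
Lemma~\ref{lem:noise}(i), for large $i_0$ all partial sums of $e_i(U)$ have
absolute value at most $U(\theta_1)/2$ with probability at least $1-\delta$. On
this event, $Q(\theta_i)\ge\underline Q:=e^{-1/\mu}U(\theta_1)/2$ for all $i$,
and hence $|x_j(\theta_i)|\ge\underline Q$. For large $i_0$, one step changes
$x_j$ by less than $\underline Q$, so all slacks remain positive. Since $U$ is
bounded, $\sum_ih_i\norm{f(\theta_i)}^2<\infty$, and $f(\theta_i)\to0$ by
Lemma~\ref{lem:noise}(ii). Now $-f/Q=g_0+\sum_j(\mu/x_j)g_j$.
Lemma~\ref{lem:residual}(i), with weights proportional to
$(1,\mu/x_1,\dots,\mu/x_m)$, gives
$\rho\le2\norm{f}/\underline Q+\sqrt{2m\mu}$. The right side tends to $\epsilon$.

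(ii): Let $\nu=\epsilon^2/8$ and $\ell(x)=(1+\nu-2x)/(1-\nu)$, so that $\ell$
maps $[\nu,1]$ onto $[-1,1]$. With $T_n$ the Chebyshev polynomial of degree $n$,
set $\phi(x)=T_n(\ell(x))^2/T_n(\ell(0))^2$. Then $\phi\ge0$, $\phi(0)=1$, and
$\phi$ is decreasing on $(-\infty,\nu]$. Moreover,
\[
  T_n(\ell(0))^2\ge\frac14\Big(\frac{1+\sqrt\nu}{1-\sqrt\nu}\Big)^{2n}
  \ge\frac14e^{n\epsilon}.
\]
Since $|T_n|\le1$ and $|T_n'|\le n^2$ on $[-1,1]$, both $\phi$ and $|\phi'|$ are
at most $19n^2e^{-n\epsilon}$ on $[\nu,1]$. Choose
$n=O(\epsilon^{-1}\log(2m/\epsilon))$ so that this is at most $\epsilon/(16m)$.
The field \eqref{eq:cheb} is $f=-\nabla U$ with $U=\frac14V_0+\sum_j\phi(x_j)$,
and it has degree $2n$.

We have $U(\theta_1)\le5/16$, whereas $U\ge3/4$ at every unsafe point. For large
$i_0$, all partial sums of $e_i(U)$ have absolute value at most $1/4$ with
probability at least $1-\delta$. On this event $U(\theta_i)\le9/16$, so all
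iterates are safe, and $f(\theta_i)\to0$ as in (i). Let $\lambda_j=-\phi'(x_j)\ge0$
if $x_j\le\nu$, and $\lambda_j=0$ otherwise. Then
$\norm{\frac14g_0+\sum_j\lambda_jg_j}\le\norm{f}+\epsilon/16$.
Lemma~\ref{lem:residual}(i), with weights proportional to
$(\frac14,\lambda_1,\dots,\lambda_m)$, gives
$\rho\le8\norm{f}+\epsilon/2+\sqrt{2\nu}=8\norm{f}+\epsilon$.
\end{proof}

When $\epsilon=0$, the iterates may have to approach the boundary without ever
crossing it, although the noise in $F$ does not vanish there. The constant in
\eqref{eq:steps} makes the slacks decay more slowly than the noise that is still
to come.

\begin{proposition}[Exact convergence with $m+2$ episodes]\label{prop:exact}
Consider a rule with mean field \eqref{eq:center} and stepsizes \eqref{eq:steps}.
Let $\theta_1$ be strictly safe and $\delta\in(0,1)$. For large $i_0$, with
probability at least $1-\delta$,
\begin{enumerate}
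\item all iterates are strictly safe;
\item $\liminf_i\rho(\theta_i)=0$;
\item if the problem is regular, then $\theta_i$ converges to a Fritz John point
  and $\rho(\theta_i)\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
We write $Q_i=Q(\theta_i)$, and likewise for the functions $S$ and $D$ defined
below. Note that $\norm{q}\le m$ and
\begin{equation}\label{eq:identities}
  g_0^\top f=-Q\norm{g_0}^2,\qquad
  q^\top f=\norm{g_0\wedge q}^2-Q\,g_0^\top q.
\end{equation}

(i): By \eqref{eq:identities}, $Q_{i+1}\ge(1-mh_i)Q_i+e_i(Q)$ whenever
$Q_i\ge0$. Let $b_1=1$ and $b_{i+1}=(1-mh_i)b_i$. The inequality
$1-\frac1{4n}\ge(1-\frac1n)^{1/4}$ gives $b_{i+1}\ge(i_0/(i+i_0))^{1/4}$, and
therefore
\begin{equation}\label{eq:summable}
  \sum_ih_i^2/b_i^2\le\sum_ih_i^2/b_{i+1}^2\le2/i_0.
\end{equation}
Let $E$ be the event that $|\sum_{i\le k}e_i(Q)/b_{i+1}|\le Q_1/2$ for all $k$.
By Lemma~\ref{lem:noise}(i), $E$ has probability at least $1-\delta$ for large
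$i_0$. We work on $E$ and discard null sets. Induction gives $Q_i\ge b_iQ_1/2$
for all $i$. Hence, for large $i_0$,
\begin{equation}\label{eq:relative}
  \frac{\norm{\theta_{i+1}-\theta_i}}{Q_i}
  \le\frac{2\norm{F}_\infty h_i}{Q_1b_i}\le\frac1{2m}.
\end{equation}
If $\theta_i$ is strictly safe, then all its slacks are at least $Q_i$. By
\eqref{eq:relative}, the whole segment from $\theta_i$ to $\theta_{i+1}$ is then
strictly safe. This proves (i).

We record some consequences. Lemma~\ref{lem:noise}(i) for $V_0$, together with
\eqref{eq:identities}, shows that $\sum_ih_iQ_i\norm{g_0(\theta_i)}^2<\infty$. By
Lemma~\ref{lem:noise}(ii),
\begin{equation}\label{eq:Qg}
  Q_i\norm{g_0(\theta_i)}^2\to0.
\end{equation}
At strictly safe points, define $S=\sum_{j=1}^m1/x_j$ and the convex combination
$u=\sum_{j=1}^mg_j/(Sx_j)$. Then $q=-QSu$, and $S\ge mQ^{-1/m}\ge1$ by the
inequality of arithmetic and geometric means. Also
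\[
  D:=q^\top f/Q=QS\big(S\norm{g_0\wedge u}^2+g_0^\top u\big).
\]
Let $r_i=(Q_{i+1}-Q_i)/Q_i=h_iD_i+e_i(Q)/Q_i$. By \eqref{eq:summable} and
\eqref{eq:relative}, $|r_i|\le1/2$ and $\sum_ir_i^2<\infty$. For $|r|\le1/2$ we
have $\log(1+r)\ge r-r^2$ and $(1+r)^{1/m}\ge1+(r-r^2)/m$. It follows that
\begin{equation}\label{eq:logQ}
  \log Q_{i+1}-\log Q_i\ge h_iD_i+e_i',\qquad
  Q_{i+1}^{1/m}-Q_i^{1/m}\ge\frac{h_i}mQ_i^{1/m}D_i+e_i'',
\end{equation}
where $e_i'=e_i(Q)/Q_i-r_i^2$ and $e_i''=Q_i^{1/m}e_i'/m$. Both $\sum_ie_i'$ and
$\sum_ie_i''$ converge. To see this, apply Lemma~\ref{lem:noise}(i) with
$\bar\omega_i=2/(b_iQ_1)$, taking $\omega_i=Q_i^{-1}$ or $\omega_i=Q_i^{1/m-1}$
when $Q_i\ge b_iQ_1/2$, and $\omega_i=0$ otherwise.

(ii): Suppose $\liminf_i\rho(\theta_i)>0$. Since $\rho\le2\norm{g_0}$,
\eqref{eq:Qg} gives $Q_i\to0$, and so $S_i\to\infty$. By the first inequality in
\eqref{eq:logQ}, $D_i<0$ infinitely often. At such an iterate $g_0^\top u<0$ and
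\[
  S\norm{g_0\wedge u}^2<-g_0^\top u\le\norm{g_0-u}^2/4.
\]
Because $g_0^\top u<0$, the point closest to the origin on the line through $g_0$
and $u$ is $(1-t)g_0+tu$ for some $t\in[0,1]$. Its norm is
$\norm{g_0\wedge u}/\norm{g_0-u}\le1/(2\sqrt S)$. Lemma~\ref{lem:residual}(i)
with $w_0=1-t$ and $w_j=t/(Sx_j)$ gives $\rho\le(1+\sqrt{2m})/\sqrt S$. This
tends to zero, a contradiction.

(iii): By the proof of (i), the iterates stay in one component of the safe set.
They are therefore bounded, and since their increments vanish, their set $\Omega$
of limit points is nonempty and connected. It suffices to show that $\Omega$ is a
single point, because (ii) and Lemma~\ref{lem:residual}(iii) then give the claim.
If $\Omega\subset\Kc$, this follows from regularity.

Suppose instead that $\bar\theta\in\Omega\setminus\Kc$. Then
$g_0(\bar\theta)\ne0$, so $Q(\bar\theta)=0$ by \eqref{eq:Qg}. As a strictly safe
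point tends to $\bar\theta$, we have $S\to\infty$, and $u$ approaches the convex
hull of the active gradients at $\bar\theta$. By linear independence, this hull
contains no multiple of $g_0(\bar\theta)$. Hence there are $a>0$ and a ball $B$
centered at $\bar\theta$ whose strictly safe points satisfy $\norm{g_0}\ge a$,
$\norm{g_0\wedge u}^2\ge2a$, and $S\ge1/a$. At these points $D\ge aQS^2$ and
$\norm{f}\le\norm{q}+Q\le2QS$, so
\[
  Q^{1/m}D/m\ge aQS\ge a\norm{f}/2.
\]
Suppose $\theta_k,\dots,\theta_{l-1}\in B$. Lemma~\ref{lem:noise}(i) for the
coordinates of $\theta$ and the second inequality in \eqref{eq:logQ} give
\[
  \norm{\theta_l-\theta_k}\le\sum_{i=k}^{l-1}h_i\norm{f(\theta_i)}+o(1)
  \le\frac2aQ_l^{1/m}+o(1)=o(1)
\]
as $k\to\infty$, uniformly in $l>k$. The last step uses $Q_l\le\frac32Q_{l-1}$
and \eqref{eq:Qg}. Thus, after a late enough visit to the concentric ball of half
the radius, the iterates stay in $B$ and form a Cauchy sequence. So $\Omega$ is
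again a single point.
\end{proof}

In particular, the three-episode rule \eqref{eq:three} is $0$-anytime on all
regular problems with one constraint. Proposition~\ref{prop:exact} gives no rate.
The next result, proved in Appendix~\ref{app:rate}, shows that three episodes per
iteration are also compatible with a polynomial total. Its hypothesis on $A$ is
the condition $A_\theta\ge\eta_A$ of \citet{MMC25a}, up to a constant factor,
imposed on the whole safe set.

\begin{proposition}[Total number of episodes for one constraint]\label{prop:rate}
Let $m=1$, and suppose $A:=\norm{g_1}^2+x_1\ge\eta_A>0$ on the safe set. There
are $c,C>0$, depending only on $\eta_A$, such that the following holds for
$0<\epsilon\le c$ and $x_1(\theta_1)\ge\epsilon$. Run the three-episode rule with
mean field
\[
  f=-\big(\norm{g_1}^2g_0-(g_0^\top g_1)g_1\big)-(x_1g_0+\epsilon g_1)
\]
for $k=\lceil\epsilon^{-5}\rceil$ iterations with constant stepsize
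$h=\epsilon^3$. With probability at least $1-Ce^{-c/\epsilon}$, all these
iterates are safe, and at one of them some $\lambda\ge0$ satisfies
$\norm{g_0+\lambda g_1}\le C\epsilon$ and $\lambda x_1\le C\epsilon$.
\end{proposition}

This is the notion of approximate KKT point used by \citet{UL25}. Their
$\tilde O(\epsilon^{-6})$ bound is proved under different assumptions, and their
method also identifies the point.

\section{Lower Bounds from Navigation Examples}

We now show that smaller batches do not work, whichever function $F$ is used. The
first step is to turn Definition~\ref{def:anytime} into a deterministic statement
about the mean field.

\begin{lemma}[Test orbits]\label{lem:orbit}
Let $F$ be $\epsilon$-anytime on a problem, let
$\min_jx_j(\theta_1)>\epsilon^2$, and let $\beta>0$. There are stepsizes
$h_i\le\beta$ with $\sum_ih_i=\infty$ and a sequence of safe points
$\theta_1,\theta_2,\dots$ such that $\norm{\theta_{i+1}-\theta_i}\le\beta$,
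$\limsup_i\rho(\theta_i)\le\epsilon$, and, for all $k<l$,
\begin{equation}\label{eq:orbit}
  \Big\lVert\theta_l-\theta_k-\sum_{i=k}^{l-1}h_if(\theta_i)\Big\rVert\le\beta,
  \qquad
  \Big|V_1(\theta_l)-V_1(\theta_k)
    -\sum_{i=k}^{l-1}h_ig_1(\theta_i)^\top f(\theta_i)\Big|\le\beta.
\end{equation}
\end{lemma}
\begin{proof}
Apply Definition~\ref{def:anytime} with small $\delta$, so that
$h_i\le\sqrt\delta$. By Lemma~\ref{lem:noise}(i) for $V_1$ and the coordinates of
$\theta$, the probability that \eqref{eq:orbit} holds for all $k<l$ tends to one
as $\delta\to0$. Hence some realization has all the stated properties.
\end{proof}

We call such a sequence a \emph{$\beta$-orbit}. Both examples below have a fixed
initial state, and only their first transition carries rewards and costs. Their
policies are positive and have bounded Lipschitz scores, so they satisfy the
hypotheses of \citet{MMC25a}.

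\subsection{Choosing a heading among forbidden sectors}

\noindent\textbf{Policy:}
Let $d=1$, $J=[1/2,5]$, and $\Delta(\theta)=\mathrm{dist}(\theta,J)$. Fix a
function $\Gamma$ with bounded Lipschitz derivative such that
$\Gamma=100\Delta^2$ when $\Delta\le1/5$, and $4\le\Gamma\le5$ elsewhere. An
action consists of a heading $a\in\Tt$ and a bit $\iota$, drawn independently.
The heading has density $(1+\frac12\cos(a-\theta))/(2\pi)$, and $\iota=1$ with
probability $1/2+\Gamma(\theta)/20$.

\smallskip\noindent\textbf{Environment:}
The agent moves to a direction $s\in\Tt$ with density $(1+\cos(s-a))/(2\pi)$. Let
$r=1/(4m)$, $y_k=1+k/m$ for $0\le k\le m$, and $t_j=y_j-2r$ for $j\in[m]$. The
returns are
\[
  X_0=8\kappa\cos s,\qquad
  X_j=\kappa\big(8\cos(s-t_j)-\cos r\big)+10\kappa(2\iota-1)\mathbf 1_{j=1}.
\]
We fix an absolute constant $\kappa\in(0,1]$ for which Assumption~\ref{as:main}
holds. Since $\E\cos(s-t)=\frac18\cos(\theta-t)$,
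\[
  V_0=\kappa\cos\theta,\qquad V_j=\kappa(u_j+\Gamma\mathbf 1_{j=1}),
  \qquad\text{where } u_j(\theta)=\cos(\theta-t_j)-\cos r.
\]
Thus constraint $j$ forbids the sector $(t_j-r,t_j+r)$, and $\Gamma$ places a
wall at each end of $J$.

\begin{proposition}[Lower bound for a given tolerance]\label{prop:lower1}
Let $c_0=\kappa^2/4096$ and $0\le\epsilon\le c_0/m$. The problem above is regular,
and every rule that is $\epsilon$-anytime on it has $N\ge m+1$. Consequently,
$N^*(m,\epsilon)\ge\min\{m,\lfloor c_0/\epsilon\rfloor\}+1$ for all $m\ge1$ and
$\epsilon\in(0,1)$.
\end{proposition}
\begin{proof}
\emph{Step 1: the mean field.} Let $\theta\in J$ and $\chi=a-\theta$. The score
is then a function of $\chi$ alone, so $Z$ is a fixed function of
$(\chi,\iota,s)$. The joint density of these variables is
\begin{equation}\label{eq:density}
  \frac{1+\frac12\cos\chi}{2\pi}\cdot\frac12\cdot\frac{1+\cos(s-\chi-\theta)}{2\pi}.
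\end{equation}
Integrating $F$ against $N$ such factors shows that, on $J$, $f$ is a
trigonometric polynomial of degree at most $N$.

\emph{Step 2: the safe set.} Safe points have $\Gamma\le2$, so they lie in
$[0.35,5.15]$. If $0<\Delta\le1/5$, then $\theta$ is at distance at least $1/2+r$
from $t_1+2\pi\mathbb Z$, and
\begin{equation}\label{eq:outside}
  u_1\le\cos(1/2+r)-\cos r\le\cos(1/2)-1<-0.12.
\end{equation}
So $V_1<0$ when $0<\Delta\le0.01$. When $0.01\le\Delta\le1/5$, we have
$|\Gamma'|\ge2$, so $V_1$ increases strictly with $\Delta$ on each side of $J$.
The safe set therefore consists of $m+1$ compact intervals, separated by the
forbidden sectors and containing $y_0,\dots,y_m$ respectively. The set $\Kc$
consists of their endpoints and the point $\pi$, so the problem is regular.

\emph{Step 3: points with small residual.} Let $I_j=[t_j-3r/2,\,t_j-r]$ for
$j\in[m]$, and $I_{m+1}=[3,3.3]$. Take a safe $\theta$ outside these intervals.
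Let $\zeta=r/4$ if $\theta<3$, and $\zeta=-r/4$ if $\theta>3.3$. Then
$g_0\zeta=-\kappa\zeta\sin\theta\le-\kappa|\zeta|/8$. For each $j$, the point
$\theta+\zeta$ is at distance at least $r+|\zeta|$ from $t_j+2\pi\mathbb Z$.
Since $\sin r\ge2|\zeta|$,
\[
  u_j(\theta)+u_j'(\theta)\zeta\le u_j(\theta+\zeta)+\zeta^2/2
  \le-|\zeta|\sin r+\zeta^2/2\le-\zeta^2.
\]
This gives $V_j+g_j\zeta\le-\kappa\zeta^2$, except possibly when $j=1$ and
$\theta\notin J$. In that case $\Gamma'\zeta=-200\Delta|\zeta|$. If
$\Delta\ge0.01$, then $V_1+g_1\zeta\le g_1\zeta\le-\kappa|\zeta|$. If
$\Delta<0.01$, then $V_1+g_1\zeta\le\kappa(-0.11+|\zeta|)$ by \eqref{eq:outside}.
Both bounds are at most $-\kappa\zeta^2$, because $|\zeta|\le1/16$.
Lemma~\ref{lem:residual}(ii) with $\beta=\kappa/8$ now gives
$\rho(\theta)\ge2c_0/m>\epsilon$.

\emph{Step 4: counting zeros.} Fix $k\in\{0,\dots,m\}$. The slacks at $y_k$ are
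at least $\kappa(\cos r-\cos2r)\ge\kappa r^2/2>\epsilon^2$. Take a $\beta$-orbit
from $y_k$ with $\beta=r/20$. It cannot jump over a sector, so by Step 3 it
eventually stays in $I_{k+1}$. Then $f$ has a zero in $I_{k+1}$, since otherwise
the first sum in \eqref{eq:orbit} would be unbounded.

We claim that $f(y_k')>0$ for some $y_k'\in[y_k,y_k+r/4]$. Since
$I_{k+1}\subset[y_k+r/2,\infty)$, there is a first index $l$ with
$\theta_l>y_k+r/4$. Let $i<l$ be the last index with $\theta_i\le y_k$. If the
claim failed, \eqref{eq:orbit} would give
$\theta_l\le\theta_{i+1}+\beta\le y_k+2\beta$, a contradiction.

For $j\in[m]$, the function $f$ is positive at $y_{j-1}'$ and $y_j'$, and it
vanishes somewhere in $I_j\subset(y_{j-1}',y_j')$. So it has at least two zeros
between these points, counted with multiplicity. It has one more zero in
$I_{m+1}$. A nonzero trigonometric polynomial of degree at most $N$ has at most
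$2N$ zeros per period. Hence $2N\ge2m+1$.

For the last claim, let $m'=\min\{m,\lfloor c_0/\epsilon\rfloor\}$. There is
nothing to prove if $m'=0$. Otherwise use the example with $m'$ constraints and
repeat one of them to reach $m$. This changes none of the steps above.
\end{proof}

The same zeros show that a batch which is large enough for safety may still make
very little progress.

\begin{corollary}[Small batches have small drift]\label{cor:slow}
Let $0\le\epsilon\le c_0/m$. If a rule with batch size $N$ is $\epsilon$-anytime
on the problem above, then $|f(\theta)|\le2\norm{F}_\infty e^{-m^2/(32N)}$ for all
$\theta\in[1,2]$.
\end{corollary}
\begin{proof}
Extend the trigonometric polynomial $f|_J$ to the complex plane. The identity
$|1+\cos(t+\mathrm{i}y)|=\cosh y+\cos t$ and \eqref{eq:density} give
$|f(t+\mathrm{i}y)|\le\norm{F}_\infty\cosh^Ny\le\norm{F}_\infty e^{Ny^2/2}$.
Let $n=\lfloor m^2/(16N)\rfloor$, so that $n\le m$. The claim is trivial if
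$n=0$. Otherwise, since every interval $(y_{j-1},y_j)$ contains a zero, $f$ has
$n$ distinct zeros $z_1,\dots,z_n$ within distance $n/m$ of $\theta$. Apply the
maximum principle to $f(z)/\prod_l(z-z_l)$ on the disc of radius $4n/m$ about
$\theta$. This gives
$|f(\theta)|\le3^{-n}e^{8Nn^2/m^2}\norm{F}_\infty\le e^{-n/2}\norm{F}_\infty$,
and the claim follows.
\end{proof}

Take $m=\lfloor c_0/\epsilon\rfloor$. By Corollary~\ref{cor:slow}, the ratio of
the mean step to the largest possible step on $[1,2]$ can be polynomial in
$\epsilon$ only if $N$ is at least of order $\epsilon^{-2}/\log(1/\epsilon)$.
Thus the rules in Theorem~\ref{thm:main}(iii) are necessarily slow in this sense.

\subsection{Reaching the optimum inside a disc}

The last episode in Theorem~\ref{thm:main}(i) is needed to move along the
boundary. To see this we use a family of problems with two parameters,
$\theta=(\theta^1,\theta^2)$.

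\smallskip\noindent\textbf{Policy:}
The action $a\in\Tt^2$ has independent components, with densities
$(1+\frac12\cos(a^k-\theta^k))/(2\pi)$ for $k=1,2$.

\smallskip\noindent\textbf{Environment:}
Let $\mathcal V$ be the span of
$1,\cos\theta^1,\sin\theta^1,\cos\theta^2,\sin\theta^2$. For $V\in\mathcal V$,
define $\tilde V$ by multiplying the four nonconstant coefficients by $4$, so
that $\E\tilde V(a)=V(\theta)$. Given $V_0,\dots,V_m\in\mathcal V$ close to zero,
the next state is $(j,\sigma)\in\{0,\dots,m\}\times\{\pm1\}$ with probability
\[
  \frac1{2(m+1)}+\frac\sigma2\tilde V_j(a).
\]
The returns are then $X_j=\sigma$ and $X_l=0$ for $l\ne j$. This CMDP has value
functions $V_0,\dots,V_m$ and satisfies Assumption~\ref{as:main}.

\begin{proposition}[Lower bound for exact convergence]\label{prop:lower2}
A rule that is $0$-anytime on all regular problems in this family has $N\ge m+2$.
\end{proposition}
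\begin{proof}
Suppose $N\le m+1$. The \emph{jet} of $V_j$ at $\theta$ is
$z_j=(v_j,g_j,H_j)\in\real^5$, where $v_j=V_j(\theta)$ and $H_j$ is the diagonal
of the Hessian. For each $\theta$, taking jets is a linear isomorphism from
$\mathcal V$ to $\real^5$. The estimate $Z$ is a fixed function of $a-\theta$ and
the next state. The joint law of these is affine in the jets at $\theta$, with
coefficients that do not depend on $\theta$. Hence one polynomial map $\Psi$ of
degree at most $N$ satisfies $f(\theta)=\Psi(z_0,\dots,z_m)$ for every problem in
the family and every $\theta$. We determine $\Psi$ and then show that it fails.

\emph{Step 1: model problems.} Fix $j\in[m]$, a unit vector $\mathbf e$, and
small $\kappa,r>0$. Set
$V_j=\kappa(2-\cos\theta^1-\cos\theta^2-r^2/2)$, and $V_l=-\kappa$ for the other
constraints. Consider the two objectives
\[
  \text{(A)}\quad V_0=\kappa(\mathbf e^1\sin\theta^1+\mathbf e^2\sin\theta^2),
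  \qquad
  \text{(B)}\quad V_0=-\kappa(\cos\theta^1+2\cos\theta^2).
\]
The safe set consists of the periodic translates of a small convex disc $\Dc$
around the origin. Put $y=\theta/r$, subtract $V_0(0)$ from the objective, and
rescale $V_0$ and $V_j$ by positive constants. As $r\to0$, the constraint tends
to $\norm{y}^2\le1$, and the objectives tend to $\mathbf e^\top y$ and
$(y^1)^2+2(y^2)^2$. The convergence is in $C^2$ on bounded sets.

In both limit problems, all critical points of the objective in the disc, and of
its restriction to the circle, are nondegenerate. Those on the circle have nonzero
multipliers. Exactly one is a Fritz John point: the boundary point $-\mathbf e$
for (A), and the center for (B). These properties persist under $C^2$-small
perturbations. Hence, for small $r$, problems (A) and (B) and all \emph{nearby}
problems in the family are regular, and have a unique Fritz John point $\theta^*$
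in their disc $\Dc$.

For any of these problems, a $\beta$-orbit with $\beta\le1$ that starts in the
interior of $\Dc$ stays in $\Dc$. By Lemma~\ref{lem:residual}(iii), it converges
to $\theta^*$. Then \eqref{eq:orbit} and $\sum_ih_i=\infty$ force $f(\theta^*)=0$.

We also have $g_j^\top f\le0$ at every boundary point $\bar\theta$ of $\Dc$. To
see this, take a $\tau^2$-orbit that starts within $\tau^2$ of $\bar\theta$, and
let $l$ be the first index with $\sum_{i<l}h_i\ge\tau$. Since $f$ is bounded and
Lipschitz, \eqref{eq:orbit} gives
$\theta_l=\bar\theta+\tau f(\bar\theta)+O(\tau^2)$. If $g_j^\top f>0$ at
$\bar\theta$, this point would be unsafe for small $\tau$.

\emph{Step 2: $\Psi$ is multilinear.} Consider any jets close to those of (B) at
its point $\theta^*$. They are the jets of a nearby problem at that same point.
If $g_0=0$, the point is the Fritz John point of the nearby problem, so $\Psi=0$.
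A polynomial that vanishes on a nonempty open set vanishes identically. Therefore
\begin{equation}\label{eq:vanishB}
  \Psi=0\quad\text{whenever } g_0=0.
\end{equation}
In (A), the jets at $\theta^*$ satisfy $v_j=0$ and $g_j=-\lambda^*g_0\ne0$ for
some $\lambda^*>0$. Substitute $v_j=0$ and $g_j=-\lambda g_0$ into $\Psi$. By the
same argument, the resulting polynomial in $\lambda$ and the remaining variables
vanishes on an open set. Therefore, for every $j\in[m]$,
\begin{equation}\label{eq:vanishA}
  \Psi=0\quad\text{whenever } v_j=0 \text{ and } g_j=-\lambda g_0
  \text{ for some }\lambda\in\real.
\end{equation}
In particular, $\Psi$ vanishes when any one of $z_0,\dots,z_m$ is zero. So every
monomial of $\Psi$ contains a variable from each of these $m+1$ groups. Since its
degree is at most $m+1$, $\Psi$ is linear in each group.

\emph{Step 3: $\Psi$ vanishes on the boundary.} Set $v_j=0$ and fix the jets other
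than $z_0$ and $z_j$. Then $\Psi$ is bilinear in $z_0$ and $(g_j,H_j)$. By
\eqref{eq:vanishB} and \eqref{eq:vanishA}, it vanishes when $g_0=0$, when
$g_j=0$, and when $g_j=g_0$. Hence $\Psi=\det(g_0,g_j)\,w$ on $\{v_j=0\}$, where
$w\in\real^2$ is a polynomial in the other jets.

By Step 1, $\det(g_0,g_j)\,g_j^\top w\le0$ for all jets with $v_j=0$ close to
those of (A) at $\theta^*$. Given $g_j$, we can choose $g_0$ near
$-g_j/\lambda^*$ so that the determinant has either sign. Thus $g_j^\top w=0$ for
an open set of values of $g_j$ and the other jets, and so $w\equiv0$. It follows
that $\Psi$ is divisible by each of $v_1,\dots,v_m$. Together with multilinearity
and \eqref{eq:vanishB}, this shows that
\[
  f=Q\,Mg_0\qquad\text{for a constant matrix } M\in\real^{2\times2}.
\]

\emph{Step 4: this field gets stuck.} If $M=0$, a $\beta$-orbit stays within
$\beta$ of its initial point, which contradicts Step 1. Otherwise choose
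$\mathbf e$ with $M\mathbf e\ne0$, and consider (A) with $j=1$. On the boundary
of $\Dc$ we have $g_1=\kappa r(y+o(1))$ and $g_0=\kappa(\mathbf e+o(1))$ as
$r\to0$. So, for small $r$, $g_1^\top Mg_0>0$ on an arc of the boundary. Pick
$\bar\theta\ne\theta^*$ on this arc. There are $a>0$ and a closed ball
$B\not\ni\theta^*$ centered at $\bar\theta$ on which
$g_1^\top Mg_0\ge a\norm{Mg_0}$. At the safe points of $B$ we have $Q\ge0$, and
hence $g_1^\top f\ge a\norm{f}$.

Take a $\beta$-orbit that starts within $\beta$ of $\bar\theta$, so that
$V_1(\theta_1)\ge-\beta$. If $\theta_1,\dots,\theta_{l-1}\in B$, then
\eqref{eq:orbit} gives
\[
  0\ge V_1(\theta_l)\ge-2\beta+a\sum_{i<l}h_i\norm{f(\theta_i)},
  \qquad\text{and so}\qquad
  \norm{\theta_l-\bar\theta}\le2\beta+2\beta/a.
\]
For small $\beta$ the orbit never leaves $B$. It therefore does not converge to
$\theta^*$, which contradicts Step 1.
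\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[Scope of the lower bounds]
The lower bounds allow $F$ to be discontinuous and tuned to $\epsilon$, and they
allow the stepsizes to depend on the problem. They do use the small stepsizes of
Definition~\ref{def:anytime}, and the fact that $F$ sees only the current
estimates. They do not cover updates that read $\theta_i$, change with $i$ other
than through $h_i$, use random batch sizes without a fixed bound, or store a dual
variable or a running average. Some restriction on memory is unavoidable, because
an algorithm with memory can assemble any batch one episode at a time.
\end{remark}

\section{Conclusions}

We have determined how far the batch size of RL-SGF can be reduced among
memoryless updates with small stepsizes. On regular problems with one constraint,
three episodes per iteration are necessary and sufficient for anytime safety with
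exact convergence, and two are necessary and sufficient for a small positive
tolerance. Each further constraint costs exactly one episode, until the number of
constraints reaches the order of $1/\epsilon$. Beyond that point our bounds
differ by a factor $\log(2m/\epsilon)$, and closing this gap remains open. It
would also be useful to know the best total number of episodes for each batch
size, and how the rules proposed here behave with the biased estimates used in
practice.

\appendix
\section{Total number of episodes for one constraint}\label{app:rate}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
We may assume $\eta_A\le1$. The constants $c,C$ depend only on $\eta_A$ and may
change from line to line. In each term of $f$, we estimate each scalar or vector
factor from its own episode, so that $\norm{F}_\infty\le4$. Write $x=x_1$,
$y=xg_0+\epsilon g_1$, and $b=\epsilon\eta_A/8$.

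\emph{Safety.} We have
$x(\theta_{i+1})=x(\theta_i)+h\,g_1^\top y+\chi_i+O(h^2)$, where $g_1^\top y$ is
evaluated at $\theta_i$ and $\chi_i$ is a martingale difference with
$|\chi_i|\le8h$. When $0\le x\le2b$,
\[
  g_1^\top y\ge-x+\epsilon(\eta_A-x)\ge4b.
\]
Suppose $l\le k+1$ is the first index with $x(\theta_l)<b$. Let $i<l$ be the last
index with $x(\theta_i)>2b$, and let $n=l-i-1$. For small $\epsilon$ we have
$n\ge1$ and $\sum_{t=i+1}^{l-1}\chi_t\le-b/2-nbh$. Since
$(b/2+nbh)^2\ge2nb^2h$, Azuma's inequality bounds the probability of this last
inequality, for fixed $i$ and $l$, by $e^{-cb^2/h}\le e^{-c/\epsilon}$. A union
bound over $i$ and $l$ shows that $x(\theta_i)\ge b$ for all $i\le k+1$ with
probability at least $1-Ce^{-c/\epsilon}$.

\emph{Descent.} Let $U=V_0-\epsilon\log x$. Then $\nabla U=y/x$ and
\[
  -\nabla U^\top f=\norm{g_0\wedge g_1}^2+\norm{y}^2/x=:G.
\]
A step from a point with $x\ge b$ stays in $\{x\ge b/2\}$. Along such a step,
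$\nabla U$ is bounded by $C$ and is $(C/\epsilon)$-Lipschitz. Stop the martingale
$\sum_ih\nabla U(\theta_i)^\top(F-f(\theta_i))$ when $x$ first falls below $b$.
Since $kh^2\le2\epsilon$, Azuma's inequality shows that its final value exceeds
$1$ with probability at most $e^{-c/\epsilon}$. Outside the two failure events,
\[
  h\sum_{i=1}^kG(\theta_i)\le U(\theta_1)-U(\theta_{k+1})+1+Ckh^2/\epsilon\le C,
\]
because $U(\theta_1)\le2$ and $U\ge-1$. As $kh\ge\epsilon^{-2}$, some iterate has
$G\le C\epsilon^2$.

\emph{The multiplier.} At that iterate let
$\bar\lambda=(\epsilon-g_0^\top g_1)/A$. Direct computation gives
\[
  f=-A(g_0+\bar\lambda g_1),\qquad g_1^\top y=A(\epsilon-\bar\lambda x).
\]
Since $\norm{f}\le2\sqrt G$, we get $\norm{g_0+\bar\lambda g_1}\le C\epsilon$.
Since $\norm{y}\le\sqrt{xG}$, we get $|\epsilon-\bar\lambda x|\le C\epsilon\sqrt x$.
Hence $\bar\lambda x\le C\epsilon$ and
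$\bar\lambda\ge\epsilon(1/x-C/\sqrt x)\ge-C^2\epsilon/4$. The multiplier
$\lambda=\max\{\bar\lambda,0\}$ therefore has both required properties.
\end{proof}

\end{document}
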